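# Sequential Monte-Carlo testing by branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monte-Carlo test at level $\alpha$ ordinarily evaluates its statistic at least about $1/\alpha$ times before it can reject, even when it is run sequentially. We determine how many evaluations are really needed to reproduce the rejections of the exact test when the statistic is a black box. We consider suprema of linear statistics, which include Kolmogorov–Smirnov, kernel, max-$T$ and chi statistics. Let $\theta$ be the ratio of the null mean of the statistic to its critical value. Under Gaussian randomization, the optimal worst-case number of evaluations is $\alpha^{-\theta/(2-\theta)}$, up to a factor $\exp(O(\sqrt{\log(1/\alpha)}))$. For any fixed statistic, the cost is therefore smaller than every power of $1/\alpha$. The upper bound is attained by a betting strategy that replaces each resample with a pruned tree of partial resamples. This strategy is anytime-valid in finite samples for every statistic, needs no knowledge of $\theta$, and has zero resampling risk for suprema whenever the exact p-value is at most $(1-\epsilon)\alpha$. It also applies to discrete randomizations.

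## 1 Introduction

Suppose that $X_0\in\mathbb R^d$ is observed and that we want to test
$$H_0: X_0\sim\pi$$
with a statistic $Y_0=S(X_0)$, where $S:\mathbb R^d\to\mathbb R$ is measurable. We consider two kinds of null distribution.

- In a **Gaussian design**, $\pi=N(0,I_d)$, and we put $b=0$.
- In a **discrete design**, the coordinates are independent and centered, and each takes each of its values with probability at least $e^{-b}$.

With unlimited computation, we would reject when the limiting p-value $Q_{\lim}=\pi\{x:S(x)\ge Y_0\}$ is at most $\alpha$. Fischer and Ramdas [9] showed that a gambler who bets on independent resamples can imitate this test almost perfectly. Their test may be stopped at any time, and it rejects with probability one whenever $Q_{\lim}\le(1-\epsilon)\alpha$. In other words, it has zero *resampling risk* on these datasets.

However, the gambler's wealth after $T$ resamples is at most $T+1$. A rejection thus takes at least $1/\alpha-1$ resamples, which is a major obstacle at the levels produced by multiple testing corrections [8]. Is this cost inherent in an exact test with a black-box statistic?

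We answer this question for *sublinear* statistics, meaning
$$S(x)=\max_{a\in\mathcal A}\langle a,x\rangle\qquad(\mathcal A\subset\mathbb R^d\text{ compact}).\tag{1}$$
The test does not know $\mathcal A$, and it must remain valid if (1) is false. Let $y_\alpha=\inf\{y:\pi(S\ge y)\le\alpha\}$ be the critical value. For $\theta\in[0,1]$, let $\mathcal S(\theta)$ be the class of sublinear statistics with $\mathbb E_{H_0}[Y_0]\le\theta y_\alpha$. Our main result is that, in the Gaussian design, the optimal number $T^*$ of evaluations for this class satisfies
$$c\,\alpha^{-\theta/(2-\theta)}\;\le\;T^*\;\le\;\alpha^{-\theta/(2-\theta)}\,e^{C\sqrt{\log(1/\alpha)}}.\tag{2}$$
The familiar cost $1/\alpha$ is the endpoint $\theta=1$. A fixed statistic approaches the other endpoint, because $y_\alpha\to\infty$ as $\alpha\to0$.

**Example 1 (Randomized experiments).** Suppose that $d$ subjects are treated independently with known probabilities, and let $X_0$ be the centered treatment vector. Under the sharp null, and given the responses, this is a discrete design. With responses $R_i$, every statistic $\sup_f\sum_i f(R_i)x_i$ over a bounded function class has the form (1). This covers linear rank statistics, Kolmogorov–Smirnov statistics and maxima over many outcomes. Kernel statistics $(x^\top Kx)^{1/2}$ also have this form.

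**Example 2 (Gaussian conditional randomization tests).** If a variable has a known Gaussian law given the covariates, its standardized residuals form a Gaussian design. Their largest absolute covariance with a collection of outcomes is sublinear. So is the length of their projection onto a subspace.

**Remark 1.** A balanced two-sample problem becomes a discrete design if the two samples are matched at random and labels are swapped within pairs. In that case $Q_{\lim}$ is the exact p-value of the matched design.

### 1.1 The approach at a high level

Throughout, $\alpha\le0.01$, $\epsilon\in(0,1)$, and
$$L=\log(1/\alpha),\qquad m=\lceil\log_2(2/\alpha)\rceil,\qquad\eta=\epsilon/6.$$
Thus $m\ge8$ and $2\le2^m\alpha<4$. We write $\bar\Phi=1-\Phi$ for the standard normal tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

We build a resample gradually, in $n$ elementary steps $V_0=0,V_1,\dots,V_n$.

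- In a discrete design, $n=d$. The coordinates are drawn one at a time in uniformly random order, and those not yet drawn are set to zero.
- In a Gaussian design, $n=m$ and $(V_j)$ is a random walk with $N(0,I_d/m)$ increments.

Let $\mathcal F_j$ be the history of the first $j$ steps. The *path* is the sequence $Z_k=V_{\lfloor kn/m\rfloor}$, $0\le k\le m$. Its endpoint $Z_m$ has law $\pi$. We can also draw a path conditional on $Z_m=X_0$, by revealing the coordinates of $X_0$ in random order or by drawing a Gaussian bridge.

Put $\Delta=c_\Delta/\sqrt m$, where $c_\Delta$ is the constant from Lemma 3.2. We say that a path *clears* $y$ if
$$S(Z_m)\ge y\quad\text{and}\quad S(Z_k)\ge(k/m-\Delta)\,y\quad\text{for all }k\text{ with }\Delta<k/m<1.\tag{3}$$
Thus a fraction $u$ of the data must already supply roughly a fraction $u$ of the statistic.

In each round, the gambler grows a binary tree of paths and discards a branch as soon as it violates (3). The tree represents $2^m$ resamples, most of which are never completed. The gambler also checks that a path to the observed data would have survived. The remaining parameters are
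$$s=\big(5(1+b)+\log(1/\eta)\big)\sqrt m,\qquad H=\frac{me^s}{\eta},\qquad p=\frac{2^m\alpha}{H},$$
together with $p_0=(1-5\eta)p$ and $p_1=(1-4\eta)p$. The bets are
$$B(1)=\frac{p_0}{p_1},\qquad B(0)=\frac{1-p_0}{1-p_1}.$$

> **Algorithm 1: The branching strategy**
>
> **Input:** $X_0$, $\alpha$, $\epsilon$ and a black box for $S$.
>
> Evaluate $Y_0=S(X_0)$. Then, for $t=1,2,\dots$, with fresh randomness:
>
> 1. Draw a path conditional on $Z_m=X_0$. Set $J_t=0$ if it clears $Y_0$, and $J_t=1$ otherwise.
> 2. Start a tree at $Z_0=0$. Give each living node of generation $k<m$ two children, by continuing its path to generation $k+1$ twice, independently. Kill each child that violates its condition in (3) with $y=Y_0$. Let $N_t$ be the number of living nodes of generation $m$.
> 3. Declare a loss, $I_t=1$, with probability $\min\{N_t+2^m\alpha J_t/\eta,\,H\}/H$. Otherwise set $I_t=0$.
> 4. Set $W_t=\min\{\eta\prod_{r\le t}B(I_r),\,1/\alpha\}$. Reject $H_0$ if $W_t=1/\alpha$.

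The difficulty is validity. The mean of $N_t$ could be carried by very rare trees with very many leaves, in which case a run of empty trees would prove nothing. We show that this cannot happen, whatever the statistic.

### 1.2 Related work

The closest work is [9], from which we take the betting formulation and the goal of zero resampling risk. Like the methods of Besag and Clifford [2], Gandy [10] and Stoepker and Castro [22], it uses independent complete resamples and needs order $1/\alpha$ of them to reject reliably. As in [22], we spend a small part of the error budget on the Monte-Carlo error. Cheap permutation tests [5] reduce the cost of each resample.

Harrison [12] constructs valid p-values by importance sampling. These can be very small, but their power depends on a proposal distribution suited to the statistic. Tests that bet directly on labels or observations [6, 21] avoid resampling, but they do not aim to reproduce the exact test for a given $S$.

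Cloning promising trajectories is the classical splitting method [13, 1, 4]. Golikov et al. [11] use it to estimate tiny permutation p-values, with accuracy that depends on the convergence of Markov chains. Our tree is a branching random walk with an absorbing barrier [14], and we analyze it by the truncated second moment method familiar from that setting [3]. To our knowledge, it has not been shown before that such a scheme gives a valid test for arbitrary statistics, or that it has the optimal cost exponent.

Two further ideas are borrowed. Lemma 2.2 is a pathwise relative of martingale proofs of entropy inequalities such as [18]. Our lower bound hides random directions beneath a maximum, as do oracle lower bounds in convex optimization [20].

### 1.3 Outline and contributions

Section 2 proves anytime-validity for every statistic. Section 3 proves zero resampling risk for sublinear statistics. Section 4 bounds the number of evaluations. Section 5 shows that no black-box test has a smaller exponent, which completes the proof of (2).

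## 2 The branching strategy is valid for every statistic

Nothing is assumed about $S$ in this section.

**Theorem 2.1.** *For every finite stopping time $\tau$ of the filtration generated by $X_0$ and the completed rounds, $\mathbb E_{H_0}[W_\tau]\le1$. In particular,*
$$\mathbb P_{H_0}(\exists t:W_t=1/\alpha)\le\alpha.$$

We first need two auxiliary results.

### 2.1 Rare events become visible gradually

Consider a path that ends in a set of probability at least $2^{-m}$. The following lemma says that the conditional probability of that set grows essentially no faster than by a factor of two per generation.

**Lemma 2.2.** *Let $\pi(A)\ge2^{-m}$ and $P_k=\mathbb P(Z_m\in A\mid\mathcal F_{\lfloor kn/m\rfloor})$. Then*
$$\mathbb P\big(P_k\le2^ke^s\pi(A)\text{ for all }k\ \big|\ Z_m\in A\big)\ge1-\eta.$$

*Proof.* Let $\nu$ be the law of the process given $V_n\in A$. When $r$ steps remain, put
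$$\ell_r=-\log\mathbb P(V_n\in A\mid\mathcal F_{n-r})\ge0.$$
In particular, $\ell_n\le m\log2$. Given $\mathcal F_{n-r}$, the next step has likelihood ratio $R=e^{\ell_r-\ell_{r-1}}$ under $\nu$ with respect to $\mathbb P$. We claim that for $\lambda>0$,
$$\mathbb E[R^{1+\lambda}\mid\mathcal F_{n-r}]\le\exp\{\lambda(1+\lambda)e^{\lambda b}\ell_r/r\}.\tag{4}$$

For the Gaussian design, we use Nelson's inequality [19]. If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then
$$\|\mathbb E[g(G)\mid G']\|_{1+\lambda}\le\|g(G)\|_{1+\varrho^2\lambda}.$$
The next increment and the sum of the $r$ remaining increments have $\varrho^2=1/r$. Taking $g$ to be the indicator of ending in $A$, the left side of (4) is at most
$$\exp\Big\{(1+\lambda)\ell_r\Big(1-\frac1{1+\lambda/r}\Big)\Big\}\le\exp\{\lambda(1+\lambda)\ell_r/r\}.$$

For the discrete design, the next coordinate is uniform among the $r$ remaining ones, under both laws. Let $\nu_i$ be the conditional marginal of coordinate $i$ under $\nu$. If coordinate $i$ is next, then $R=d\nu_i/d\pi_i\le e^b$. For $0\le x\le e^b$,
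$$x^{1+\lambda}-1-(1+\lambda)(x-1)\le\lambda(1+\lambda)e^{\lambda b}(x\log x-x+1),$$
because both sides and their derivatives vanish at $1$, and their second derivatives are ordered. Hence the left side of (4) is at most
$$1+\frac{\lambda(1+\lambda)e^{\lambda b}}r\sum_i\mathrm{KL}(\nu_i\|\pi_i).$$
Since $\pi$ is a product measure, the sum is at most the joint relative entropy of the remaining coordinates, which is $\ell_r$. This proves (4).

Now set
$$\beta=1+b,\qquad h=\sqrt m/n,\qquad x_r=hr-2\beta,\qquad r_0=\lceil1+4\beta/h\rceil.$$
For $r>r_0$ we have $x_{r-1}\ge h+2\beta$. With $\lambda=1/x_{r-1}$, it follows that
$$(1+\lambda)e^{\lambda b}\le\frac1{1-\lambda\beta}=1+\frac\beta{x_{r-1}-\beta}\le1+\frac{2\beta}{x_r}=\frac{hr}{x_r}.$$
Therefore (4) gives
$$\mathbb E_\nu[e^{-\ell_{r-1}/x_{r-1}}\mid\mathcal F_{n-r}]=e^{-\lambda\ell_r}\,\mathbb E[R^{1+\lambda}\mid\mathcal F_{n-r}]\le e^{-\lambda\ell_r(1-h/x_r)}=e^{-\ell_r/x_r}.$$
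So $e^{-\ell_r/x_r}$ is a $\nu$-supermartingale as $r$ decreases from $n$ to $r_0$. By Ville's inequality, with $\nu$-probability at least $1-\eta$, all $r_0\le r\le n$ satisfy
$$\ell_r\ge x_r\Big(\frac{\ell_n}{x_n}-\log\frac1\eta\Big)\ge\frac rn\ell_n-\frac{2\beta\ell_n}{\sqrt m}-\sqrt m\log\frac1\eta\ge\frac rn\ell_n-s.$$

For $r<r_0$, the final bound holds because its right side is not positive. Indeed, $\ell_n/n\le\beta$, since $\pi(A)\ge e^{-nb}$ in the discrete design and $n=m$ in the Gaussian one. Hence $r\ell_n/n\le\beta+4\beta\sqrt m\le s$.

Taking $n-r=\lfloor kn/m\rfloor$ yields $\ell_n-\ell_r\le k\log2+s$, as required. ∎

### 2.2 The probability of a loss

Given $X_0=x$, the rounds are i.i.d. Write $\psi(x)=\mathbb P(I_1=1\mid X_0=x)$ and $f(x)=\mathbb P(J_1=1\mid X_0=x)$.

**Proposition 2.3.** $\ \pi\{x:\psi(x)<p_1\}\le(1-\eta)\alpha$.

*Proof.* Put $\alpha'=(1-\eta)\alpha\ge2^{-m}$ and
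$$A_y=\{x:\mathbb P(\text{the path clears }y\mid Z_m=x)\ge1-\eta\}.$$
These sets decrease in $y$. Hence the union $U$ of those with $\pi(A_y)<\alpha'$ has probability at most $\alpha'$. We show that $\psi(x)\ge p_1$ for every $x\notin U$.

Let $y=S(x)$. If $x\notin A_y$, then $f(x)>\eta$. Since $2^m\alpha/\eta\le H$, this gives $\psi(x)\ge p\ge p_1$.

Otherwise $\pi(A_y)\ge\alpha'$. Imagine the tree grown without killing, so that $N_1$ counts the leaves whose paths clear $y$. Call a leaf *good* if its path ends in $A_y$, clears $y$, and satisfies the bounds of Lemma 2.2 for $A=A_y$. Each leaf is good with probability at least $(1-2\eta)\pi(A_y)$. Let $N'$ be the number of good leaves multiplied by $\alpha'/\pi(A_y)$. Then $N'\le N_1$ and
$$\mathbb E[N']\ge(1-2\eta)2^m\alpha'\ge(1-3\eta)2^m\alpha.$$

Condition on the path of one good leaf. For each $k<m$, there are $2^{m-k-1}$ leaves whose last common ancestor with it lies in generation $k$. Each of them ends in $A_y$ with conditional probability $P_k\le2^ke^s\pi(A_y)$. Summing over $k$ and rescaling,
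$$\mathbb E[N'^2]\le(1+m2^{m-1}\alpha'e^s)\,\mathbb E[N']\le4\eta H\,\mathbb E[N'].$$
Since $\min\{v,H\}\ge v-v^2/(4H)$, we conclude that
$$\psi(x)\ge\frac{\mathbb E[\min\{N',H\}]}H\ge\frac{(1-\eta)\mathbb E[N']}H\ge(1-4\eta)p=p_1.\qquad∎$$

*Proof of Theorem 2.1.* If $\psi(X_0)\ge p_1$, then $\prod_{r\le t}B(I_r)$ is a nonnegative supermartingale given $X_0$, so $\mathbb E[W_\tau\mid X_0]\le\eta$. Otherwise we use $W_\tau\le1/\alpha$. Proposition 2.3 gives $\mathbb E_{H_0}[W_\tau]\le\eta+(1-\eta)=1$. For the second claim, apply Markov's inequality at the rejection time truncated at $t$, and let $t\to\infty$. ∎

In particular, the test may be abandoned for any reason, for example because a budget is exhausted or a few ordinary resamples show that $Q_{\lim}$ is large. If the wealth is reported as an e-value, an unfinished round should be counted as a loss.

## 3 Sublinear statistics: zero resampling risk

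Let $S$ satisfy (1). In a discrete design, let $\omega$ be the largest value of $|a_ix_i|$ over $a\in\mathcal A$, coordinates $i$ and possible values $x_i$. In a Gaussian design, put $\omega=0$. Define
$$M(y)=\max_{0\le k<m}2^kq_k(y),\qquad q_k(y)=\begin{cases}\mathbb P\big(S(Z_k)\ge(k/m-\Delta)y\big),&k/m>\Delta,\\1,&\text{otherwise.}\end{cases}$$
This bounds the expected number of living nodes in each generation before the last.

**Theorem 3.1.** *Let $S$ be sublinear, and fix any dataset with $Q_{\lim}\le(1-\epsilon)\alpha$ and $m\omega\le Y_0$. Then Algorithm 1 rejects after finitely many rounds with probability one. Its expected number of evaluations is at most $M(Y_0)e^{C\sqrt L}$, where $C$ depends only on $\epsilon$ and $b$.*

The condition $m\omega\le Y_0$ says that no single subject can supply more than a fraction $1/m$ of the observed statistic. In the Gaussian design it follows from $Q_{\lim}\le\alpha$. Before proving the theorem, we show that significant data survive the pruning.

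**Lemma 3.2.** *There is a constant $c_\Delta$, depending only on $\epsilon$ and $b$, for which the assumptions of Theorem 3.1 imply $f(X_0)\le\eta^2$.*

*Proof.* Write $y=Y_0$ and choose $a\in\mathcal A$ with $\langle a,X_0\rangle=y$. Since $S\ge\langle a,\cdot\rangle$, a sample $X\sim\pi$ satisfies
$$\mathbb P(\langle a,X\rangle\ge y)\le\alpha.\tag{5}$$
Together with $m\omega\le y$, this forces $y>0$. We show that, for a path conditioned to end at $X_0$,
$$\mathbb E\Big[\max_k\big(\langle a,Z_k\rangle-ky/m\big)^2\Big]\le C_0e^by^2/m\tag{6}$$
with an absolute constant $C_0$. Markov's inequality then gives $f(X_0)\le C_0e^b/c_\Delta^2$, so we can take $c_\Delta=(C_0e^b)^{1/2}/\eta$.

In the Gaussian design, the process in (6) is $\|a\|$ times a Brownian bridge observed at the times $k/m$. By (5), $\|a\|\le y/z_\alpha$. Since $z_\alpha^2$ is at least a constant multiple of $m$, (6) follows.

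In the discrete design, put $g=\lfloor(m-2)/6\rfloor\ge1$ and $v=8y/g\ge\omega$. We claim that $\operatorname{Var}\langle a,X\rangle<2gv^2$.

Otherwise, the terms $a_iX_i$ can be split greedily into $g$ groups, each of variance at least $v^2$. A group sum $\xi$ with standard deviation $\sigma_\xi\ge v$ satisfies $\mathbb E[\xi^4]\le4\sigma_\xi^4$. Hölder's inequality gives $\mathbb E[\xi_+]=\mathbb E|\xi|/2\ge\sigma_\xi/4$, and Cauchy–Schwarz gives $\mathbb P(\xi\ge\sigma_\xi/8)\ge1/64$. By independence,
$$\mathbb P(\langle a,X\rangle\ge y)\ge64^{-g}\ge2^{2-m}>\alpha,$$
contradicting (5).

Every value of a coordinate has probability at least $e^{-b}$. Hence the observed terms satisfy
$$\sum_i(a_iX_{0,i})^2\le e^b\operatorname{Var}\langle a,X\rangle\le128e^by^2/g.$$
Let $D_j=\langle a,V_j\rangle-jy/n$. This is a centered sum sampled without replacement, so $D_j/(n-j)$ is a martingale and $\mathbb E[D_j^2]\le\sum_i(a_iX_{0,i})^2$. Doob's inequality for $j\le n/2$, and time reversal for the other $j$, give
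$$\mathbb E[\max_jD_j^2]\le32\sum_i(a_iX_{0,i})^2.$$
Finally, $y\le n\omega$ implies $n\ge m$, so rounding $kn/m$ contributes an error of at most $y/m$. This proves (6). ∎

*Proof of Theorem 3.1.* We condition on $X_0$ throughout. Since $\mathbb E[N_1]\le2^mQ_{\lim}$, Lemma 3.2 gives
$$\psi(X_0)\le p\Big(\frac{Q_{\lim}}\alpha+\frac{f(X_0)}\eta\Big)\le p_0.$$
Consequently,
$$\mathbb E[\log B(I_1)]\ge\mathrm{KL}\big(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_1)\big)\ge\frac{(p_1-p_0)^2}{2p_1}\ge\frac{\eta^2}H.$$
The increments $\log B(I_t)$ are at most $1$. By Wald's identity, the expected number of rounds until rejection is at most $(L+\log(e/\eta))H/\eta^2$.

A round uses at most $m+2mM(Y_0)$ evaluations in expectation. A second application of Wald's identity completes the proof, because $H=e^{O(\sqrt L)}$. ∎

## 4 The cost of the branching strategy

It remains to bound $M(Y_0)$. From now on, write
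$$\gamma=\frac\theta{2-\theta}.$$

### 4.1 Gaussian designs

**Theorem 4.1.** *In the Gaussian design, let $S\in\mathcal S(\theta)$ and fix any dataset with $Q_{\lim}\le(1-\epsilon)\alpha$. The expected number of evaluations until Algorithm 1 rejects is at most $\alpha^{-\gamma}e^{C\sqrt L}$, where $C$ depends only on $\epsilon$.*

The bound does not depend on the dimension, and the algorithm does not use $\theta$. We will need the inequality
$$\bar\Phi(tz)\le\bar\Phi(z)^{t^2}\qquad(z\ge0,\ 0\le t\le1).\tag{7}$$
To see it, note that $\bar\Phi(z)e^{z^2/2}=\int_0^\infty e^{-zv}\,d\Phi(v)$ is log-convex and at most $1/2$. Thus $\zeta(z)=-\log\bar\Phi(z)-z^2/2$ is concave and positive, and $\zeta(tz)\ge t\zeta(z)\ge t^2\zeta(z)$.

**Lemma 4.2.** *Let $Y$ be an almost surely finite supremum of countably many centered, jointly Gaussian variables. Suppose that its critical value satisfies $y_\alpha>0$ and $\mathbb E[Y]\le\theta y_\alpha$. Then*
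$$\mathbb P(Y\ge\rho y_\alpha)\le\alpha^{\rho^2-\gamma}\qquad(0\le\rho\le1).$$

*Proof.* For $\rho\le\theta$ the bound is trivial, since $\theta^2\le\gamma$. Otherwise write $\rho=\theta+(1-\theta)t$ with $t\in(0,1]$.

By Ehrhard's inequality [7], the function $F(y)=\Phi^{-1}(\mathbb P(Y\le y))$ is concave. Moreover, the median of $Y$ is at most its mean [16]. Thus $F(\theta y_\alpha)\ge0$ and $F(y_\alpha)\ge z_\alpha$, so that $F(\rho y_\alpha)\ge tz_\alpha$. Applying (7), and approaching $\rho$ from below, gives $\mathbb P(Y\ge\rho y_\alpha)\le\alpha^{t^2}$.

Finally, by Cauchy–Schwarz and $\theta(2-\theta)+(1-\theta)^2=1$,
$$\rho^2=\Big(\sqrt{\theta(2-\theta)}\,\sqrt\gamma+(1-\theta)t\Big)^2\le\gamma+t^2.\qquad∎$$

*Proof of Theorem 4.1.* Let $u=k/m$, so that $2^k\le4\alpha^{-u}$. If $u\le\Delta$, this is at most $4\alpha^{-\Delta}$.

Otherwise put $\rho=(u-\Delta)/\sqrt u$, which satisfies $\rho^2\ge u-2\Delta$. By homogeneity, $S(Z_k)$ has the law of $\sqrt u\,S(Z_m)$. Since $Y_0\ge y_\alpha$, Lemma 4.2 gives $q_k(Y_0)\le\alpha^{\rho^2-\gamma}$. Therefore
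$$M(Y_0)\le4\alpha^{-\gamma-2\Delta}.\tag{8}$$
As $\Delta L=O(\sqrt L)$, the claim follows from Theorem 3.1. ∎

### 4.2 Discrete designs

The saving carries over to discrete designs, even when $\alpha$ decreases almost exponentially in the sample size.

**Proposition 4.3.** *Fix $b$ and $\epsilon$. Consider a sequence of discrete designs, sublinear statistics and datasets with $Q_{\lim}\le(1-\epsilon)\alpha$.*

1. *Let $\alpha$ be fixed and $\omega\to0$. Suppose that each $S(Z_k)$ converges in law to $\sqrt{k/m}\,Y$, with $Y$ as in Lemma 4.2. Then the expected number of evaluations until rejection is eventually at most $\alpha^{-\gamma}e^{C\sqrt L}$, where $C$ depends only on $\epsilon$ and $b$.*
2. *Let $\alpha\to0$, and suppose that $\mathbb E[S(Z_m)]=o(Y_0)$ and $\omega L=o(Y_0)$. Then the expected number of evaluations until rejection is $\alpha^{-o(1)}$.*

*Proof.* In the first case, $\liminf Y_0\ge y_\alpha$, where $y_\alpha$ is the critical value of $Y$. The portmanteau theorem gives (8) in the limit, and Theorem 3.1 applies.

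In the second case, let $\sigma^2=\max_{a\in\mathcal A}\operatorname{Var}\langle a,Z_m\rangle$. We use Kolmogorov's lower bound [17, Lemma 8.1]. A sum of independent centered terms, bounded by $\omega$ and of total variance $\sigma^2$, exceeds $v$ with probability at least $\exp\{-(1+o(1))v^2/(2\sigma^2)\}$, provided that $v/\sigma\to\infty$ and $v\omega/\sigma^2\to0$.

If $Y_0<v=\sigma\sqrt{cL}$ along a subsequence, for some fixed $c\in(0,2)$, this bound would give $Q_{\lim}>\alpha$. Hence
$$2\sigma^2L\le(1+o(1))Y_0^2.\tag{9}$$

Let $u=k/m$ and $j=\lfloor un\rfloor$. Put $\tilde Z=V_{j'}$, where $j'\sim\mathrm{Bin}(n,j/n)$ is independent of the path. The coordinates of $\tilde Z$ are independent, and $\mu=\mathbb E[S(\tilde Z)]\le\mathbb E[S(Z_m)]$ by Jensen's inequality. The inequality of Klein and Rio [15, Theorem 1.1] gives, for $v>0$,
$$\mathbb P(S(\tilde Z)\ge\mu+v)\le\exp\Big\{-\frac{v^2}{2u\sigma^2+4\omega\mu+3\omega v}\Big\}.\tag{10}$$

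We have $j'\ge j$ with probability at least $1/2$. On this event, apply Chebyshev's inequality to $\langle a,\tilde Z-Z_k\rangle$, where $a$ attains the maximum in (1) at $Z_k$. This yields
$$\mathbb P(S(Z_k)\ge v)\le3\,\mathbb P(S(\tilde Z)\ge v-2\sigma).$$
Together with (9) and (10), it follows that $q_k(Y_0)\le\alpha^{u-o(1)}$, uniformly over $u\ge u_0$ for any fixed $u_0>0$. For $u<u_0$ we use $2^k\le4\alpha^{-u_0}$. Thus $M(Y_0)=\alpha^{-o(1)}$, and Theorem 3.1 applies. ∎

For instance, suppose that $\omega=O(1)$, $\sigma^2\asymp d$ and $\mathbb E[S(Z_m)]=O(\sqrt d)$, as for nondegenerate Kolmogorov–Smirnov and bounded kernel statistics. If $L\to\infty$ and $L=o(d)$, Kolmogorov's bound shows that significant datasets eventually have $Y_0\ge\sigma\sqrt L$. The second case then applies.

## 5 No black-box test has a smaller exponent

Consider the Gaussian design. A *black-box test with budget $T$* sees $X_0$ and evaluates $S$ at no more than $T$ points, the first of which is $X_0$. The other points may be chosen anywhere in $\mathbb R^d$, adaptively and at random. All other computation is free.

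Fix $\epsilon,\delta\in(0,1)$. Let $T^*(\alpha,\theta)$ be the smallest budget for which, in every dimension, some black-box test has both of the following properties.

- It has level $\alpha$ for every statistic.
- For every $S\in\mathcal S(\theta)$ and every dataset with $Q_{\lim}\le(1-\epsilon)\alpha$, it rejects with probability at least $1-\delta$.

**Theorem 5.1.** *There are $c,C>0$, depending only on $\epsilon$ and $\delta$, such that for all $\alpha\le0.01$ and $\theta\in[0,1]$,*
$$c\,\alpha^{-\theta/(2-\theta)}\le T^*(\alpha,\theta)\le\alpha^{-\theta/(2-\theta)}e^{C\sqrt L}.$$
*The lower bound holds even if validity is required only for sublinear statistics.*

For the lower bound, we conceal part of the tail of $S$ beneath an almost constant term. A test with a small budget cannot tell whether there is one such part or several.

*Proof.* For the upper bound, abandon Algorithm 1 when it has used $1/\delta$ times the bound of Theorem 4.1. Theorem 2.1 and Markov's inequality give the two required properties.

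For the lower bound, consider tests with budget $T$, and put $u=\sqrt\gamma\,z_\alpha$. By (7), $\bar\Phi(u)\le\alpha^\gamma$, so it suffices to prove $T\ge c/\bar\Phi(u)$. Since $T\ge1$, we may assume that $u\ge2$.

*Step 1: The statistics.* Set
$$w=\sqrt{\theta(2-\theta)},\qquad q=\frac{(1-\epsilon)\alpha}3,\qquad K=\Big\lceil\frac6{(1-\epsilon)(1-\delta)}\Big\rceil.$$
Then $(1-\theta)^2+w^2=1$, $wu=\theta z_\alpha$ and $wz_\alpha=(2-\theta)u$. For $g=(g_0,g_1,\dots,g_K,g')\in\mathbb R^{1+K+D}$ and $1\le j\le K$, define the sublinear functions
$$h(g)=\Big(u-\frac1u\Big)\frac{\|g'\|}{\sqrt D},\qquad\varphi_j(g)=(1-\theta)g_0+w\max\{h(g),g_j\}.$$

Let $G$ be standard Gaussian. As $D\to\infty$, $h(G)\to u-1/u$ in mean. Also, $\mathbb E[(G_j-u+1/u)_+]\le\Phi'(3u/4)<1/u$. Hence, for all large $D$,
$$\mathbb E[\varphi_j(G)]<\theta z_\alpha,\qquad\mathbb P(\varphi_j(G)\ge z_q)<3q.\tag{11}$$
The second inequality is a union bound. The variable $(1-\theta)G_0+wG_j$ exceeds $z_q$ with probability $q$. The variable $(1-\theta)G_0+wh(G)$ does so with probability at most $q+o(1)$, because $w(u-1/u)<\theta z_q$.

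Let $\Gamma$ be a $(1+K+D)\times d$ matrix of independent standard normal entries, independent of $X_0\sim\pi$. Put
$$S_j(x)=\varphi_j(\Gamma x/\sqrt d),\qquad S_*=\max_{1\le j\le K}S_j.$$
Below, $o(1)$ refers to letting first $d\to\infty$ and then $D\to\infty$.

We have $\Gamma\Gamma^\top/d\to I$ in probability. Since $\varphi_j$ dominates a linear function of unit norm, the critical value of $S_j$ is asymptotically at least $z_\alpha$. By (11), $S_j\in\mathcal S(\theta)$ with probability $1-o(1)$.

*Step 2: The run with $S_j$.* Run the test on each of $S_1,\dots,S_K,S_*$, using the same $X_0$, $\Gamma$ and internal randomness. Let $x^1=X_0,x^2,\dots$ be the queries in the run with $S_j$. We may ignore queries at zero, where all these statistics vanish. Put $g^t=\Gamma x^t/\|x^t\|$, and consider the event
$$E_j=\{(1-\theta)g^1_0+wg^1_j\ge z_q\},$$
which has probability $q$. Since $\|X_0\|/\sqrt d\to1$, (11) shows that $E_j$ implies $Q_{\lim}\le3q=(1-\epsilon)\alpha$, outside an event of probability $o(1)$. Therefore
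$$\mathbb P(E_j,\text{ the run with }S_j\text{ rejects})\ge(1-\delta)q-o(1).\tag{12}$$

Let $R_j$ be the event in (12), intersected with the following three events.

(a) *All queries satisfy $h(g^t)>u-2/u$.* Orthonormalize the queries in order. Each new direction is determined by $X_0$, the internal randomness and the action of $\Gamma$ on the earlier directions. Hence $\Gamma$ maps these directions to independent standard Gaussian vectors. It follows that each $\|(g^t)'\|$ is at least the smallest singular value of a $D\times T$ standard Gaussian matrix. Divided by $\sqrt D$, this value tends to one in probability. Thus (a) fails with probability $o(1)$.

(b) *All queries satisfy $g^t_i\le u-2/u$ for $i\in\{1,\dots,K\}\setminus\{j\}$.* Neither the run with $S_j$ nor $E_j$ involves these rows of $\Gamma$. Given $E_j$, each such $g_i^t$ is therefore standard normal. So (b) fails with conditional probability at most $(K-1)T\,\bar\Phi(u-2/u)$.

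(c) *The first query satisfies $g^1_j\ge u$.* We can write
$$g_j^1=w\big((1-\theta)g_0^1+wg_j^1\big)+(1-\theta)\xi,$$
where $\xi$ is standard normal and independent of $E_j$. On $E_j$, this is at least $u+(1-\theta)(u+\xi)$. So (c) fails with conditional probability at most $\bar\Phi(u)$.

Combining these estimates,
$$\mathbb P(R_j)\ge q\big(1-\delta-KT\,\bar\Phi(u-2/u)\big)-o(1).$$

*Step 3: The run with $S_*$.* On $R_j$, properties (a) and (b) imply that $S_*$ and $S_j$ agree at every query. The two runs then coincide, so the run with $S_*$ rejects. By (b) and (c), applied to the common first query, the events $R_1,\dots,R_K$ are disjoint.

The test has level $\alpha$ for $S_*$, for each fixed $\Gamma$. Averaging over $\Gamma$ and taking limits gives
$$\alpha\ge Kq\big(1-\delta-KT\,\bar\Phi(u-2/u)\big).$$
Since $Kq\ge2\alpha/(1-\delta)$, we obtain $KT\,\bar\Phi(u-2/u)\ge(1-\delta)/2$.

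Finally, the normal hazard rate at $v\ge0$ is at most $v+1$, so $\bar\Phi(u-2/u)\le e^3\bar\Phi(u)$. This proves $T\ge c/\bar\Phi(u)$. ∎

The theorem also determines the order of the cost for a class that does not change with $\alpha$.

**Corollary 5.2.** *Fix $\kappa>0$, and replace $\mathcal S(\theta)$ by the class of sublinear statistics with $\mathbb E_{H_0}[Y_0]\le\kappa\max_{a\in\mathcal A}\|a\|$. As $\alpha\to0$, the optimal budget is*
$$\exp\Big(\Theta\big(\sqrt{\log(1/\alpha)}\big)\Big).$$

*Proof.* Put $\theta=\kappa/z_\alpha$, so that $\gamma L\asymp\sqrt L$. Since $y_\alpha\ge z_\alpha\max_a\|a\|$, the class is contained in $\mathcal S(\theta)$, which gives the upper bound. The statistics $S_j$ in the preceding proof have $\max_a\|a\|\ge1-o(1)$. By (11), they belong to the class with probability $1-o(1)$, so the same proof gives the lower bound. ∎

## 6 Discussion

For suprema of linear statistics, the cost $1/\alpha$ can be avoided while keeping finite-sample validity, optional stopping and zero resampling risk. Table 1 summarizes the results for the Gaussian design.

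| Statistics | Betting on independent resamples | Optimal black-box test |
|---|---|---|
| Arbitrary | order $1/\alpha$ | order $1/\alpha$ |
| Sublinear, null mean at most $\theta y_\alpha$ | order $1/\alpha$ | $\alpha^{-\theta/(2-\theta)+o(1)}$ |
| Sublinear, null mean at most $\kappa\max_a\lVert a\rVert$ | order $1/\alpha$ | $\exp(\Theta(\sqrt{\log(1/\alpha)}))$ |

*Table 1: Evaluations needed to reject with probability $1-\delta$ whenever $Q_{\lim}\le(1-\epsilon)\alpha$. The lower bound in the first row is Theorem 5.1 with $\theta=1$.*

These results concern the rate at which the cost grows. The constants in $e^{C\sqrt L}$ are large, and with them Algorithm 1 improves on ordinary resampling only at extremely small levels. We have not tuned it or run simulations. The power guarantee is also restricted to sublinear statistics, although validity is not.

Three questions remain. The first is to find the best constant in Corollary 5.2. The second is to treat the unstratified permutation distribution, whose coordinates are dependent. The third is to find a version of the branching strategy whose overhead is small at the levels used in genomics and neuroimaging.
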